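\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the last-iterate convergence rate\\ for sufficiently bilinear min-max optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Abernethy, Lai and Wibisono proved that Hamiltonian Gradient Descent (HGD) converges linearly on min-max problems satisfying a ``sufficiently bilinear'' condition. Their proof rests on a Schur-complement analysis of the eigenvalues of a block matrix. We obtain the same rate, for the same step-size, by expanding two squared norms and using one scalar identity. The argument is self-contained and needs fewer hypotheses: no critical point is assumed to exist, and the gradient has to be bounded only at the starting point.
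\end{abstract}

\section{Introduction}

This paper concerns the unconstrained problem
\[
\min_{x_1}\max_{x_2}\ g(x_1,x_2)
\]
for a smooth function $g:\R^d\times\R^d\to\R$. Letting both players follow their own gradients can fail already for $g=x_1^\top x_2$, where the iterates spiral outward. Averaging is the traditional remedy, but its guarantees depend on convexity. One therefore wants methods whose last iterate converges at a known rate.

Abernethy, Lai and Wibisono \cite{ALW19} proved such a rate for \textsc{Hamiltonian Gradient Descent} (HGD), which minimizes $\frac12\|\nabla g\|^2$ by gradient steps. Their main result, \cite[Theorem 3.4]{ALW19}, assumes no convexity. It assumes instead an inequality between the second derivatives of $g$, which they named the ``sufficiently bilinear'' condition. Both the condition and the rate emerge at the end of a spectral computation, which suggests a question:
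\begin{center}
``Can the sufficiently bilinear rate be read off directly from the hypotheses?''
\end{center}

\paragraph{Our Contribution}
We show that it can. We keep the plan of \cite{ALW19}, which is to bound the Jacobian $J$ of the game from below and then show that each step makes progress, and we give a simpler argument for each half.

For the first half, \cite{ALW19} take an eigenvector of $JJ^\top$ and eliminate one of its blocks by inverting a matrix that depends on the eigenvalue. They derive a contradiction from the resulting Schur complement, solve a quadratic, estimate its smaller root with a separate lemma, and then pass from pointwise to uniform constants. We expand $\|J^\top w\|^2$ for an arbitrary vector $w$ and discard two squares. This yields their constant exactly.

For the second half, they prove that $\frac12\|\nabla g\|^2$ is globally smooth, identify its minimum, and apply the convergence theorem for Polyak--\L{}ojasiewicz (PL) functions, which in turn uses the descent lemma. We expand the squared norm of the gradient after one step. This also removes their global bound on $\|\nabla g\|$. The removal matters, because that bound cannot hold together with the other hypotheses (Corollary~\ref{cor:limit}).

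Section~\ref{sec:background} fixes notation and reviews earlier work. Section~\ref{sec:hgd} states the theorem, and Section~\ref{sec:proof} contains its entire proof. Section~\ref{sec:ext} collects some by-products, none of which is used in that proof.

\section{Background}\label{sec:background}

\subsection{Preliminaries}

Vectors carry the Euclidean norm and matrices the operator norm. The objective $g$ is twice differentiable throughout. We call it \emph{$L$-smooth in $x_1$} if $\nabla_{x_1}g(\cdot,x_2)$ is $L$-Lipschitz for each $x_2$, and likewise with the players exchanged.

\paragraph{Notation}
As in \cite{ALW19}, let $x=(x_1,x_2)$ and $\xi=(\nabla_{x_1}g,\,-\nabla_{x_2}g)$. The critical points of $g$ are the zeros of $\xi$, and progress is measured by $\|\xi\|=\|\nabla g\|$. The Jacobian of $\xi$ is
\[
J=\begin{pmatrix}A&C\\-C^\top&-B\end{pmatrix},
\qquad A=\nabla^2_{x_1x_1}g,\quad B=\nabla^2_{x_2x_2}g,\quad C=\nabla^2_{x_1x_2}g .
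\]
All three blocks are $d\times d$ matrices depending on $x$, and $A$ and $B$ are symmetric.

\subsection{Related work}

\paragraph{Rates for HGD}
The method appears in \cite{MNG17,BRM+18}. The sufficiently bilinear condition, the rate, and the idea of deriving the rate from a lower bound on $JJ^\top$ are due to \cite{ALW19}. Their proof consists of Theorem 4.2 and Lemmas 4.3, 4.4, 4.7, 4.10, H.1 and H.2, in the numbering of the arXiv preprint, and we know of no simpler earlier proof. The stochastic analysis of \cite{LBJ+20} obtains the same PL constant by applying the same block-matrix lemma. In \cite{AMLG20}, a lower bound on the singular values of $J$ serves as a parameter in global rates for several other methods. A different condition expressing strong coupling is used in \cite{GLWM20} for the proximal point method.

\paragraph{Nonlinear least squares}
Combining a per-step decrease with a lower bound on the gradient goes back to \cite{Pol63}. Linearizing the residual, here $\xi$, is a standard device in least squares; see for example \cite{Nes07}. The closest statement to our Lemma~\ref{lem:descent} that we know is \cite[Theorem 2.1]{OS19}, where the step-size also depends on the initial residual. That theorem has a smaller step-size and a weaker contraction factor than those needed here.

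\paragraph{Block matrices}
Comparing a block matrix with a small matrix of bounds on its blocks is a classical technique \cite{FV62}. So is bounding the least eigenvalue of a positive definite matrix $M$ by $1/\tr(M^{-1})$ (see \cite{Yam17}), which in size two equals $\det M/\tr M$. Lemma~\ref{lem:jacobian} combines these two ideas. We do not invoke any of the cited results in our proofs.

\section{Hamiltonian Gradient Descent}\label{sec:hgd}

The Hamiltonian $\HH=\frac12\|\xi\|^2$ has gradient $J^\top\xi$, so HGD with step-size $\eta$ is the iteration
\begin{equation}\label{eq:hgd}
x^{(k+1)}=x^{(k)}-\eta\,J(x^{(k)})^\top\xi(x^{(k)}).
\end{equation}

\subsection{Convergence rate for HGD}

\begin{assumption}\label{as:main}
The objective $g$ and the starting point $x^{(0)}$ satisfy:
\begin{enumerate}
\item $\|\xi(x^{(0)})\|\le L_1$;
\item $\|J(x)\|\le L_2$ and $\|J(x)-J(y)\|\le L_3\|x-y\|$ for all $x,y$.
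\end{enumerate}
We write $L_\HH=L_1L_3+L_2^2$.
\end{assumption}

Assumption 3.1 of \cite{ALW19} asks in addition that $\|\xi\|\le L_1$ everywhere and that $\xi$ have a zero. The following statement therefore contains their Theorem 3.4.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:main} holds, that $g$ is $L$-smooth in each of $x_1$ and $x_2$, and that for every $x$ the singular values of $C(x)$ lie in $[\gamma,\Gamma]$, where $\gamma>0$. Put $\rho^2=\inf_x\lambda_{\min}(A(x)^2)$ and $\mu^2=\inf_x\lambda_{\min}(B(x)^2)$, and assume the sufficiently bilinear condition
\begin{equation}\label{eq:sb}
\alpha:=\frac{(\gamma^2+\rho^2)(\gamma^2+\mu^2)-4L^2\Gamma^2}{2\gamma^2+\rho^2+\mu^2}>0 .
\end{equation}
Then the iterates \eqref{eq:hgd} with $\eta=1/L_\HH$ obey
\begin{equation}\label{eq:rate}
\|\xi(x^{(k)})\|\le\Big(1-\frac{\alpha}{L_\HH}\Big)^{k/2}\|\xi(x^{(0)})\|\qquad\text{for all }k\ge0 .
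\end{equation}
\end{theorem}

\subsection{Explanation of the constant}\label{sec:explain}

Abbreviate
\begin{equation}\label{eq:abm}
a=\gamma^2+\rho^2,\qquad b=\gamma^2+\mu^2,\qquad m=2L\Gamma,
\qquad\text{so that}\qquad \alpha=\frac{ab-m^2}{a+b}.
\end{equation}
Thus $\alpha$ is the determinant of $M=\left(\begin{smallmatrix}a&-m\\-m&b\end{smallmatrix}\right)$ divided by its trace, and \eqref{eq:sb} says that $M$ is positive definite. The proof will show that $\|J^\top(u,v)\|^2$ is at least the quadratic form of $M$ at $(\|u\|,\|v\|)$. The scalar identity \eqref{eq:sos} used there is the Cayley--Hamilton relation $(\tr M)M=(\det M)I+M^2$ written out.

\section{Proof of the HGD convergence rate}\label{sec:proof}

\subsection{A lower bound for the Jacobian}

\begin{lemma}\label{lem:jacobian}
In the setting of Theorem~\ref{thm:main}, $\|J(x)^\top w\|^2\ge\alpha\|w\|^2$ for all $x$ and $w$.
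\end{lemma}

\begin{proof}
Write $w=(u,v)$, $s=\|u\|$ and $t=\|v\|$, and let $a,b,m$ be as in \eqref{eq:abm}. The square matrices $C$ and $C^\top$ have the same singular values, and $\|A\|,\|B\|\le L$. Hence
\begin{align*}
\|J^\top w\|^2&=\|Au-Cv\|^2+\|C^\top u-Bv\|^2\\
&\ge(\rho^2s^2+\gamma^2t^2-2L\Gamma st)+(\gamma^2s^2+\mu^2t^2-2L\Gamma st)
=as^2+bt^2-2mst .
\end{align*}
Multiplying out shows that
\begin{equation}\label{eq:sos}
(a+b)(as^2+bt^2-2mst)=(ab-m^2)(s^2+t^2)+(as-mt)^2+(bt-ms)^2 .
\end{equation}
Drop the last two squares and divide by $a+b$.
\end{proof}

\subsection{Progress in one step}

\begin{lemma}\label{lem:descent}
Suppose that Assumption~\ref{as:main} holds, and let $\alpha>0$ be any number such that $\|J(x)^\top w\|^2\ge\alpha\|w\|^2$ for all $x$ and $w$. Then HGD with $\eta=1/L_\HH$ satisfies \eqref{eq:rate}.
\end{lemma}

\begin{proof}
Note that $0<\alpha\le L_2^2\le L_\HH$. Fix $x$ with $\|\xi(x)\|\le L_1$, write $\xi$ and $J$ for the values at $x$, and set $p=J^\top\xi$. One step of HGD changes $\xi$ by
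\[
\Delta=\xi(x-\eta p)-\xi=-\eta\int_0^1J(x-\tau\eta p)\,p\,d\tau ,
\]
so $\|\Delta\|\le\eta L_2\|p\|$ and $\|\Delta+\eta Jp\|\le\frac12\eta^2L_3\|p\|^2$. Since $\langle\xi,Jp\rangle=\|p\|^2$,
\begin{align*}
\|\xi(x-\eta p)\|^2&=\|\xi\|^2+2\langle\xi,\Delta\rangle+\|\Delta\|^2\\
&\le\|\xi\|^2-2\eta\|p\|^2+\eta^2\big(L_3\|\xi\|+L_2^2\big)\|p\|^2\\
&\le\|\xi\|^2-\eta\|p\|^2\ \le\ (1-\eta\alpha)\|\xi\|^2 .
\end{align*}
In particular the bound $\|\xi\|\le L_1$ holds again at the new point, and \eqref{eq:rate} follows by induction.
\end{proof}

Lemma~\ref{lem:jacobian} supplies the hypothesis of Lemma~\ref{lem:descent}, so Theorem~\ref{thm:main} is proved.

\section{Extensions of the HGD result}\label{sec:ext}

\paragraph{Existence of a critical point}
The critical point assumed in \cite{ALW19} can now be deduced.

\begin{corollary}\label{cor:limit}
Under the hypotheses of Lemma~\ref{lem:descent}, and hence under those of Theorem~\ref{thm:main}, the iterates converge to a critical point of $g$. Moreover, $\xi$ maps $\R^{2d}$ onto $\R^{2d}$.
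\end{corollary}

\begin{proof}
The $k$th step has length at most $\eta L_2\|\xi(x^{(k)})\|$, and these lengths are summable by \eqref{eq:rate}. So the iterates converge, and $\xi$ vanishes at their limit by continuity. Given $y=(y_1,y_2)$, apply this to $g-y_1^\top x_1+y_2^\top x_2$, with $L_1+\|y\|$ in place of $L_1$. This objective has the same Jacobian and has vector field $\xi-y$, so $\xi$ takes the value $y$.
\end{proof}

In particular $\xi$ is unbounded, so the requirement $\|\xi\|\le L_1$ of \cite{ALW19} cannot be met on the whole space. For the example in their Appendix~E, they read the Lipschitz constants on a ball and suppose that the iterates stay inside it. Our proof covers that reading as well, since it uses $L_2$ and $L_3$ only on the segments joining consecutive iterates. Theorem~\ref{thm:main} itself needs no such supposition. It applies, from any starting point and with $L_1=\|\xi(x^{(0)})\|$, to $f(x_1)+3Lx_1^\top x_2-h(x_2)$ whenever $L>0$ and $f,h$ are $L$-smooth with Lipschitz Hessians.

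\paragraph{Other settings}
Any lower bound on the Jacobian can be fed into Lemma~\ref{lem:descent}. Parts 1 and 2 below recover Theorems 3.2 and 3.3 of \cite{ALW19} with their constants.

\begin{theorem}\label{thm:other}
Under Assumption~\ref{as:main}, HGD with $\eta=1/L_\HH$ satisfies \eqref{eq:rate} with:
\begin{enumerate}
\item $\alpha=c^2$, if $g$ is $c$-strongly convex in $x_1$ and $c$-strongly concave in $x_2$ for some $c>0$;
\item $\alpha=\gamma^4/(2\gamma^2+L^2)$, if $g$ is $L$-smooth in $x_1$, linear in $x_2$, and $\sigma_{\min}(C)\ge\gamma>0$ everywhere;
\item $\alpha=(\gamma-L)^2$, if $g$ is $L$-smooth in each of $x_1$ and $x_2$, and $\sigma_{\min}(C)\ge\gamma>L$ everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
We check the hypothesis of Lemma~\ref{lem:descent} for $w=(u,v)$.

In case 1, $\|w\|\,\|J^\top w\|\ge\langle w,J^\top w\rangle=u^\top Au-v^\top Bv\ge c\|w\|^2$.

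In case 2, $B=0$. Put $(y,z)=J^\top w=(Au-Cv,\,C^\top u)$. Then $\gamma\|u\|\le\|z\|$ and $\gamma\|v\|\le\|y\|+(L/\gamma)\|z\|$. Squaring, adding and using Cauchy--Schwarz gives $\gamma^2\|w\|^2\le(2+L^2/\gamma^2)\|J^\top w\|^2$.

In case 3, $\|J^\top w\|\ge\|(-Cv,\,C^\top u)\|-\|(Au,\,-Bv)\|\ge(\gamma-L)\|w\|$.
\end{proof}

When $\rho=\mu=0$, condition \eqref{eq:sb} forces $\gamma>2L$, so part 3 reaches further in that regime. It does not replace Lemma~\ref{lem:jacobian}, because \eqref{eq:sb} can also hold with $\gamma<L$. For instance, $g=x_1^2+x_1x_2+x_2^2$ has $\gamma=\Gamma=1$ and $L=\rho=\mu=2$, which gives $\alpha=9/10$.

\end{document}
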